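# Error floors and error exponents of massively parallel probe storage with a finite read buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positioning error in a probe storage device degrades the outputs of all $N$ probes at once. Hambrey, Parnell and Zaboronski showed that every non-interleaved code therefore has an error floor $\sigma^{\gamma}$, where $\sigma$ is the noise strength. We determine how far this floor can be lowered with a given amount of memory. The reader makes one pass, carries at most $sN$ bits between sampling moments, and delivers data on a schedule fixed in advance. The code is arbitrary.

We find the exact buffer $s_b(R)$ that a large array needs to survive $b$ lost outputs at rate $R$. For jitter independent in time, large $N$ and $s_b(R)<s<s_{b+1}(R)$, the optimal floor is $\sigma^{(b+1)\gamma+o(1)}$ as $\sigma\to0$. For Gauss–Markov jitter we find the floor exponent up to an additive constant which depends on neither the buffer nor the correlation length.

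For the memoryless block erasure model of global jitter, we also find the exact error exponent per unit of buffer at every rate below capacity, in the limit of large arrays. In all these results the bounds for arbitrary codes are met by interleaved Reed–Solomon codes.

## I. Introduction

Probe storage devices such as IBM's Millipede [2] obtain their data rate from thousands of slow nanoscale probes which move together. The price of this parallelism was identified by Hambrey, Parnell and Zaboronski [1]. One strong displacement of the array destroys a whole *column* of data, that is, the $N$ bits read at one sampling moment. No code confined to a column can then have an error probability decaying faster than a fixed power of the noise strength. They concluded that good codes must be interleaved in time, and estimated the necessary block size heuristically at $10^6$ bits or more. They regarded this as a serious obstacle to implementation.

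A long code is costly because of what the reader has to remember, but length and memory are different resources. Codewords can overlap, parity can be written ahead of its data, and the reader can discard information which it will see again. We therefore ask the engineering question directly: *what is the smallest error probability that any code can achieve with a given read buffer?*

We answer it for one-pass readers with a fixed delivery schedule. The buffer $s$ is measured in columns. Set $s_0(R)=0$ and

$$
s_b(R)=bR+\sum_{m\ge1}\Big(R-\frac{m(1-R)}{b}\Big)^+,\qquad b\ge1. \tag{1}
$$

There are three results. Their impossibility parts hold for every array size, and their constructions need a large array.

1. The buffer needed to correct any $b$ erased columns at rate $R$ is $s_b(R)$.
2. On the channel of [1], with jitter independent in time, the optimal low-noise floor exponent is a staircase in $s$. It rises by $\gamma$ at each threshold $s_b(R)$. The floor found in [1] is the first step.
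3. If columns are erased independently with a fixed probability, the optimal error probability is $\exp[-(1+o(1))s/G(R)]$ for large $s$. Here $G(R)$ is the value of a convex program whose variable is the shape of the interleaver.

The closest earlier results constrain other resources. The Singleton bound for block fading [3] limits the length of a codeword. Streaming codes limit the delay between a causal encoder and the decoder; see [7]–[9] for erasures, [10] for diversity and [11] for rates near capacity. Diagonally interleaved MDS codes are standard in that literature, and Leong and Ho [8] study codes which, like ours, encode each message separately. Convolutional interleavers and their storage go back to Ramsey [4] and Forney [5], see also [6], but those memory bounds concern permutations of symbols.

Gupta, Guruswami and Singhal [12] do constrain the memory of an arbitrary one-pass decoder. They show that, against a constant fraction of adversarial errors, small memory forces a nearly quadratic code length. Their decoder may choose when to deliver, so their model is wider than ours in that respect. We know of no earlier exact trade-off between rate, reliability and buffer size over all codes.

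Our converses use several established ideas. Periodic erasure patterns are familiar from streaming codes. Chain rules along nested sets appear in multilevel diversity coding [13]. We use the multilinear extension of a submodular function [14], and we compare a profile with its shift, as is done in spatial coupling [15].

The paper is organised as follows. Section II defines the channel and the reader. Section III analyses interleaved Reed–Solomon codes. Section IV proves that no code corrects as many erasures with a smaller buffer, and Section V deduces the optimal error floor. Section VI computes the error exponent of the block erasure channel. Section VII discusses the best interleaver near capacity, and Section VIII concludes. Technical derivations are collected in the Appendices.

## II. Channel model

Let $X_t=(a_t^{(1)},\dots,a_t^{(N)})\in\{0,1\}^N$ be the column read at time $t$. The *global jitter channel* of [1] is

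$$
r_t^{(k)}=p(J_t)\,a_t^{(k)}+\sigma\nu_t^{(k)},\qquad p(J)=e^{-J^2/W^2}, \tag{2}
$$

where the $\nu_t^{(k)}$ are independent standard Gaussian variables. The jitter $J_t$ is independent of the data and the noise, and is not given to the reader. We take it to be a centred stationary Gaussian process with covariance $\sigma_J^2\rho^{|t-t'|}$, where $\rho=e^{-1/L}$ and $L$ is the correlation length. Put

$$
\gamma=\frac{W^2}{2\sigma_J^2},\qquad \kappa=\frac{1-\rho}{1+\rho}=\tanh\frac1{2L}.
$$

Independent jitter is the case $L=0$, $\rho=0$, $\kappa=1$.

As observed in [1], for weak noise a column is essentially either read perfectly or lost. In the corresponding *block erasure channel* the reader receives $X_t$ if $\xi_t=1$ and an erasure symbol if $\xi_t=0$.

A *scheme* of length $n$ with buffer $s$ has three parts.

- A file $M$ of independent uniform bits is cut into segments $M_1,\dots,M_n$. Their lengths are prescribed, and may be unequal or zero.
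- An arbitrary function of the whole file produces the columns $X_1,\dots,X_n$.
- At time $t$ the reader computes an estimate of $M_t$ and a new state $Z_t$ from $Z_{t-1}$ and the current channel output. The rule is arbitrary and may depend on $t$. The state $Z_0$ is constant, and each $Z_t$ takes at most $2^{sN}$ values.

Thus the delivery schedule is chosen with the code and does not depend on the data or the noise. The definition includes block codes with any interleaver, convolutional codes with a fixed decision delay, and spatially coupled codes with window decoding. It does not restrict linearity, encoding delay or computation.

The rate of a scheme is $H(M)/(Nn)$, and $P_e$ is its bit error probability averaged over the file. We write $P_N^*(R,s)$ for the infimum of $P_e$ over schemes of all lengths with buffer $s$ and rate in $[R,1]$. Our upper bounds on $P_e$ also hold for the probability that a whole segment is in error.

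Entropies are in bits. We write $M^t=(M_1,\dots,M_t)$ and $X_{(i,j]}=(X_{i+1},\dots,X_j)$. For $t\notin[1,n]$ the variables $M_t,X_t,Z_t$ are constants, and sums over time run over all integers.

We use Fano's inequality in its bitwise form. Suppose that $\ell$ bits are each estimated from some observation, with average error probability at most $\varepsilon\le1/2$. Then their conditional entropies sum to at most $\ell h(\varepsilon)$, where $h$ is the binary entropy.

## III. The performance of interleaved Reed–Solomon codes with a finite buffer

We encode each segment separately and spread it over the columns read before it is due. A fraction $w_x$ of the codeword of $M_u$ is written in column $u-x$. When a segment is due in $\tau$ steps, the reader keeps at most $q_\tau N$ bits of its codeword and discards any surplus.

**Lemma 1.** *Let $w_0,\dots,w_{B-1}\ge0$ sum to one, let $q_1,\dots,q_{B-1}\ge0$, and put $q_B=0$. Let $0<R<R_1<1$ and $s>\sum_\tau q_\tau$. For all large $N$ there is a scheme for the block erasure channel, with rate at least $R$ and buffer $s$, which leaves one probe unused and delivers $M_u$ correctly whenever*

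$$
q_\tau+\sum_{x<\tau}w_x\,\xi_{u-x}\ge R_1\qquad\text{for all }1\le\tau\le B. \tag{3}
$$

*Proof.* Use symbols of $\ell=\lceil\log_2N\rceil$ bits, with $N'=\lfloor(N-1)/\ell\rfloor$ symbols in a column. Segments with $u<B$ are empty. Every other segment has $\lfloor R_1N'\rfloor-B-1$ symbols and is encoded by a Reed–Solomon code of length $\sum_x\lfloor w_xN'\rfloor$. Write $\lfloor w_xN'\rfloor$ of its code symbols in column $u-x$. No column receives more than $N'$ symbols, and the rate tends to $R_1$ as $N,n\to\infty$.

After column $u-\tau$, $\tau\ge1$, the reader keeps as many of the available symbols of this codeword as it can, up to $\lfloor q_\tau N'\rfloor$. It also keeps the last $B$ erasure flags, which determine the positions of the retained symbols. This takes at most $N\sum q_\tau+B\le sN$ bits.

By induction, the number of symbols available at time $u$ is

$$
\min_{1\le\tau\le B}\Big(\lfloor q_\tau N'\rfloor+\sum_{x<\tau}\lfloor w_xN'\rfloor\xi_{u-x}\Big).
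$$

Under (3) this is at least $R_1N'-B-1$, which suffices for decoding. ∎

Now let $b\ge1$ and $s>s_b(R)$. By continuity we can choose $R_1>R$ with $s>s_b(R_1)$. Put $a=(1-R_1)/b$ and $B=\lceil1/a\rceil$. Take $w_x=a$ for $x<B-1$, give the remaining weight to $w_{B-1}$, and set

$$
q_\tau=\big(R_1-a(\tau-b)^+\big)^+ .
$$

Then $q_B=0$ and $\sum_{\tau\ge1}q_\tau=s_b(R_1)$. Suppose at most $b$ of the $B$ columns are erased. The sum in (3) is then at least $a(\tau-b)^+$ for $\tau<B$, and at least $1-ab=R_1$ for $\tau=B$. Hence the scheme corrects any $b$ erasures. For $b=0$ we take $B=1$.

To use this scheme on the global jitter channel, let the spare probe store a one in every column, and let $y$ be its reading. Put $\eta=\sigma\ln(1/\sigma)$. The reader declares the column erased if $y<5\eta$. Otherwise it detects each bit with threshold $y/2$.

Except with probability smaller than every power of $\sigma$, all $NB$ noise samples relevant to a segment have modulus below $\eta$. In that case every unerased column is detected correctly, and every erased column has $p(J_t)<6\eta$. An error therefore requires $b+1$ such columns among $B$. By Appendix A,

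$$
P_N^*(R,s)\le\sigma^{\gamma(1+b\kappa)+o(1)}\qquad(\sigma\to0) \tag{4}
$$

for $s>s_b(R)$ and all large $N$.

## IV. The non-existence of codes with a smaller buffer

The term $bR$ in (1) is easy to explain. The next $b$ columns may all be lost, so the reader must already hold the next $b$ segments. The other terms are less evident. Coding across segments could allow one parity symbol to serve several purposes, and a reader could forget data and recover it from later parity. We show that neither device saves any memory.

**Theorem 1.** *Let $0<R<1$ and $b\ge1$. A scheme of rate at least $R$ which delivers every file correctly whenever at most $b$ columns are erased has $s\ge s_b(R)$, whatever $N$ and $n$ are. Such schemes exist for every $s>s_b(R)$ and all large $N$.*

Existence was shown in Section III. We prove the bound in a form which tolerates errors. In the next lemma $\omega$ is a random variable independent of $M$, and all entropies are conditional on it.

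**Lemma 2.** *Consider an encoder of rate at least $R$. Let $Z_t$ be any discrete variables such that $Z_t$ is constant for $t\le0$, $Z_{t+1}$ is a function of $(Z_t,X_{t+1},\omega)$, and $\sum_tH(Z_t)\le sNn$. Put $k=\lfloor bR/(1-R)\rfloor$ and*

$$
e_{c,m}(t)=H\big(M_{(t,\,t+b+m]}\mid Z_t,\,X_{(t+c,\,t+c+m]}\big).
$$

*If $\sum_te_{c,m}(t)\le\varepsilon Nn$ for all $0\le c\le b$ and $0\le m\le k$, then*

$$
s\ge s_b(R)-(2k+1)\varepsilon .
$$

The quantity $e_{c,m}$ describes a reader which loses $c$ columns, receives $m$, and then loses $b-c$ more. Theorem 1 is the case $\varepsilon=0$, with $Z_t$ the state in the run without erasures.

*Proof.* Put $K_t=(Z_t,M^t)$ and define

$$
F_m(v)=\sum_{c=1}^bH\big(Z_{v-c}\mid X_{(v,v+m]},\,M^{v-c+b+m}\big),\qquad 
\bar F_m=\frac1{Nn}\sum_vF_m(v).
$$

We show that $\bar F_m$ falls by a definite amount each time $m$ increases.

Fix $v$ and $1\le m\le k$. Write $Q=X_{(v,v+m]}$ and $A_c=M^{v-c+b+m}$. The $c$-th term of $F_{m-1}(v+1)$ satisfies

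$$
H\big(Z_{v+1-c}\mid X_{(v+1,v+m]},A_c\big)\ge H(K_{v+1-c}\mid Q,A_c)\ge H(K_{v+1-c},Q)-H(Q,A_c).
$$

The $c$-th term of $F_m(v)$ satisfies

$$
\begin{aligned}
H(Z_{v-c}\mid Q,A_c)&=H(K_{v-c},Q,A_c)-H(Q,A_c)\\
&\le H(K_{v-c},Q)+e_{c,m}(v-c)-H(Q,A_c).
\end{aligned}
$$

On subtraction the unknown quantity $H(Q,A_c)$ cancels, and the sum over $c$ telescopes:

$$
F_{m-1}(v+1)-F_m(v)\ge H(K_v,Q)-H(K_{v-b},Q)-\sum_{c=1}^be_{c,m}(v-c). \tag{5}
$$

Given $\omega$, the pair $(Z_v,Q)$ determines $Z_{v+m}$. Hence

$$
H(K_v,Q)\ge H(K_{v+m})-e_{0,m}(v),\qquad H(K_{v-b},Q)\le H(K_{v-b})+H(Q).
$$

Now sum (5) over $v$. Since $H(K_t)$ equals $0$ for $t\le0$ and $H(M)$ for $t\ge n$,

$$
\sum_v\big[H(K_{v+m})-H(K_{v-b})\big]=(m+b)H(M).
$$

Also $\sum_vH(X_{(v,v+m]})\le mNn$. It follows that

$$
\bar F_{m-1}-\bar F_m\ge bR-m(1-R)-(b+1)\varepsilon. \tag{6}
$$

To bound the initial value, note that

$$
H(Z_t\mid M^{t+b})\le H(Z_t)-H(M_{(t,t+b]})+e_{0,0}(t).
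$$

Therefore $\bar F_0\le b(s-bR+\varepsilon)$. Add (6) for $m=1,\dots,k$, use $\bar F_k\ge0$, and divide by $b$. The terms of (1) with $m>k$ vanish, so the lemma follows. ∎

## V. The optimal error floor of the global jitter channel

We can now find the best floor that a given buffer allows.

**Theorem 2.** *Let $0<R<1$, let $b\ge0$ be an integer, and let $s_b(R)<s<s_{b+1}(R)$. For every sufficiently large fixed $N$, the following hold for the channel (2) as $\sigma\to0$.*

*(a) If the jitter is independent in time, then*

$$
P_N^*(R,s)=\sigma^{(b+1)\gamma+o(1)}.
$$

*(b) For any correlation length $L>0$,*

$$
\sigma^{\gamma\left(b\kappa+3+\frac1{2R}\right)+o(1)}\le P_N^*(R,s)\le\sigma^{\gamma(b\kappa+1)+o(1)}.
$$

*The lower bounds hold for every $N$ and every $0\le s<s_{b+1}(R)$.*

*Proof.* The upper bounds are (4). For the lower bounds we show that a very reliable reader could be used to correct erasures. With correlated jitter the reader may see a strong displacement coming, so we start from a slightly earlier state.

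Put $g=\lfloor L\rfloor$ and $b'=b+1+\lceil g/R\rceil$. By (1), $s_{j+1}(R)\ge s_j(R)+R$ for all $j$. Hence

$$
s+g<s_{b'}(R). \tag{7}
$$

Let $\omega$ consist of all jitter and noise variables, and put $\tilde Z_t=(Z_{t-g},X_{(t-g,t]})$. These variables satisfy the assumptions on the states in Lemma 2, with $s+g$ in place of $s$. We apply that lemma with $b'$ in place of $b$, and must estimate $e_{c,m}$.

Fix $t,c,m$ and let

$$
A=(t,\,t+b'+m]\setminus(t+c,\,t+c+m].
$$

This set has $b'$ elements and is a union of at most two intervals. Put $\zeta=1/\ln(1/\sigma)$, and let $\mathcal F$ be the event that $p(J_i)\le\zeta\sigma$ for all $i\in A$. Appendix A gives a bound $\Pr(\mathcal F\mid J_{t-g})\ge\pi_\sigma$, uniform in $t,c,m$ and $J_{t-g}$, where

$$
\pi_\sigma=\sigma^{\gamma d+o(1)},\qquad d=\frac1{1-\rho^{2g+2}}+1+(b'-2)\kappa. \tag{8}
$$

An observer who knows $\omega$, $\tilde Z_t$ and $X_{(t+c,t+c+m]}$ can run the reader from the state $Z_{t-g}$ up to time $t+b'+m$. The observer draws fresh noise, and draws fresh jitter from its law given $J_{t-g}$ and $\mathcal F$. The reader is fed the outputs (2) for the known columns, and noise alone for the columns in $A$.

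Suppose first that the signal were included on $A$ as well. By the Markov property, the law of the resulting run would have density at most $1/\pi_\sigma$ with respect to the law of a true run. Omitting the signal shifts a Gaussian vector by at most $\zeta\sqrt{b'N}$ standard deviations. This changes any probability by at most the same amount.

Each bit of the file belongs to $M_{(t,t+b'+m]}$ for exactly $b'+m$ values of $t$. Fano's inequality therefore gives

$$
\sum_te_{c,m}(t)\le(b'+k)\,Nn\;h\!\left(\min\Big\{\frac12,\ \frac{P_e}{\pi_\sigma}+\zeta\sqrt{b'N}\Big\}\right).
$$

By Lemma 2 and (7), the argument of $h$ is bounded below by a positive constant which depends on neither the scheme nor $\sigma$. Since $\zeta\to0$, we obtain $P_e\ge\mathrm{const}\cdot\pi_\sigma$ for small $\sigma$.

It remains to evaluate $d$. For $L=0$ it equals $b+1$. For $L>0$ we have $\rho^{2g+2}<e^{-2}$ and $g\kappa\le1/2$, so $d\le b\kappa+3+1/(2R)$. ∎

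As an illustration, take the parameters simulated in [1]: $R=0.8$, $W=0.5$ and $\sigma_J=0.2$. Then $\gamma=3.125$ and $s_b=2.4b-0.4$ for $b\ge1$. With independent jitter, no buffer smaller than two columns improves on the non-interleaved exponent. For a large array, slightly more than two columns raise the exponent to $6.25$, and slightly more than $4.4$ raise it to $9.375$.

## VI. The error exponent of the block erasure channel

Theorem 2 concerns the limit in which lost columns become very rare. We now let the $\xi_t$ be independent with $\Pr(\xi_t=1)=C$ for a fixed $0<C<1$, so that the capacity is $C$ bits per probe. We ask how fast the error probability falls as the buffer grows. Let

$$
D(\beta)=\beta\ln\frac\beta C+(1-\beta)\ln\frac{1-\beta}{1-C}.
$$

The codes of Section III suggest an answer. To reach error probability $e^{-E}$, the reader must survive every profile $\beta$ of reception rates whose total divergence is at most $E$. For each segment, it should keep just the amount that the remaining columns cannot be relied on to supply.

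Measure time in units of $E$ columns. For a probability density $w$ on $[0,\infty)$ with bounded support, define

$$
\Phi_y(w)=\inf\Big\{\int_0^yw(x)\beta(x)\,dx:\ 0\le\beta\le1,\ \int_0^yD(\beta(x))\,dx\le1\Big\},
$$

$$
G(R)=\inf_w\int_0^\infty\big(R-\Phi_y(w)\big)^+dy. \tag{9}
$$

The function $\Phi_y(w)$ is concave in $w$ and nondecreasing in $y$, so $G$ is convex. The uniform density on $[0,1/D(R)]$ shows that $G$ is finite on $(0,C)$, and hence continuous there. It is positive because $\Phi_y=0$ for $y\le1/D(0)$.

This suggested answer is exact at every rate.

**Theorem 3.** *Consider the memoryless block erasure channel. Let $0<R<C$ and $\zeta>0$. For all sufficiently large $s$,*

$$
e^{-(1+\zeta)s/G(R)}\le P_N^*(R,s)\le e^{-(1-\zeta)s/G(R)}.
$$

*The lower bound holds for every $N$. The upper bound holds for all $N$ that are sufficiently large, depending on $s$.*

We use the discrete counterpart of $\Phi$. For a budget $E$ and a probability vector $w=(w_0,w_1,\dots)$, put

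$$
\phi_\tau(w)=\min\Big\{\sum_{x<\tau}w_x\beta(x):\ \sum_{x<\tau}D(\beta(x))\le E\Big\}.
$$

### A. The upper bound

Take $R_1$ slightly larger than $R$ and a density $w$ which nearly attains $G(R_1)$. Put

$$
w_x=\int_{x/E}^{(x+1)/E}w,\qquad q_\tau=\big(R_1-\Phi_{\tau/E}(w)\big)^+.
$$

The integral in (9) is finite and $\Phi_y$ is constant beyond the support of $w$. Hence $q_B=0$ for some $B=O(E)$ which covers that support. By monotonicity, $\sum_{\tau\ge1}q_\tau$ is at most $E$ times the integral.

Step functions are admissible in the definition of $\Phi$, so $\phi_\tau\ge\Phi_{\tau/E}$. A failure of (3) thus implies $\sum_{x<\tau}w_x\xi_{u-x}<\phi_\tau$ for some $\tau$.

Suppose this event has probability $\pi>0$, and let $\beta(x)$ be the conditional mean of $\xi_{u-x}$ given the event. The conditional law has divergence $\ln(1/\pi)$ from the original product law, and this is at least $\sum D(\beta(x))$. The latter sum exceeds $E$, because $\sum w_x\beta(x)<\phi_\tau$.

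Lemma 1 now gives $P_e\le Be^{-E}$. By continuity of $G$, the buffer used is at most $E$ times a number as close to $G(R)$ as we wish. This proves the upper bound.

### B. A buffer bound for arbitrary codes

We test one state of the reader against a growing family of random sets of columns. Consider an array $\beta_\tau(x)\in[0,1]$, where $1\le\tau\le T$ and $0\le x<\tau$, extended by zero elsewhere. Put $\Lambda_\tau=\beta_1+\dots+\beta_\tau$. Call the array *regular* if

$$
\beta_\tau(x)\ge\beta_{\tau-1}(x-1),\qquad \Lambda_\tau(x)\le\Lambda_\tau(x-1)\qquad(1\le\tau\le T,\ x\ge1). \tag{10}
$$

Let $U_v$ be independent uniform variables on $[0,1]$, independent of everything else. In this subsection all entropies are conditional on them. Define

$$
S_\tau^t=\{v\in(t,t+\tau]:\ U_v<\beta_\tau(t+\tau-v)\}.
$$

The first condition in (10) says that these sets increase with $\tau$.

**Lemma 3.** *Let the array be regular. Suppose a scheme with rate at least $R$ and buffer $s$ satisfies*

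$$
\sum_tH\big(M_{t+\tau}\mid Z_t,X_{S_\tau^t}\big)\le\varepsilon Nn\qquad(1\le\tau\le T).
$$

*Then $s\ge TR-\Lambda_T(0)-T\varepsilon$.*

*Proof.* Fix $t$, and write $u=t+\tau$ and $S_\tau=S_\tau^t$. Since the sets increase,

$$
H(Z_t\mid M^{u-1},X_{S_{\tau-1}})\ge I(Z_t;M_u\mid M^{u-1},X_{S_\tau})+H(Z_t\mid M^u,X_{S_\tau}).
$$

So $H(Z_t)$ is at least the sum of these mutual informations over $\tau$. Each of them is at least

$$
H(M_u)-H(X_{S_\tau}\mid M^{u-1})+H(X_{S_\tau}\mid M^u)-H(M_u\mid Z_t,X_{S_\tau}). \tag{11}
$$

For a finitely supported sequence $\beta$ with values in $[0,1]$, define

$$
f(\beta)=\frac1{Nn}\sum_uH(X_S\mid M^{u-1}),
$$

where $S$ contains each column $u-x$, $x\ge0$, independently with probability $\beta(x)$. Let $\beta^{\to}$ be the shifted sequence, with $\beta^\to(0)=0$ and $\beta^\to(x)=\beta(x-1)$. Replacing $M^{u-1}$ by $M^u$ in the definition of $f(\beta)$ gives $f(\beta^\to)$. Summing (11) over $\tau$ and $t$ therefore yields

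$$
s\ge TR-\sum_{\tau=1}^T\big[f(\beta_\tau)-f(\beta_\tau^\to)\big]-T\varepsilon. \tag{12}
$$

It remains to bound the sum by $\Lambda_T(0)$. The function $f$ is multilinear, $f(0)=0$, and its first partial derivatives lie in $[0,1]$. Its second partial derivatives are nonpositive, because conditioning reduces entropy. Consequently, whenever $0\le\alpha\le\alpha'$, $\Delta\ge0$ and $\alpha'+\Delta\le1$,

$$
f(\alpha'+\Delta)-f(\alpha')\le f(\alpha+\Delta)-f(\alpha). \tag{13}
$$

Let $\Delta_\tau$ equal $\beta_\tau-\beta_{\tau-1}^\to$ at $x\ge1$, and zero at $x=0$. It is nonnegative by (10). Put $\alpha_\tau=\Delta_1+\dots+\Delta_\tau$. For $x\ge1$,

$$
\alpha_\tau(x)-\beta_\tau^\to(x)=\Lambda_\tau(x)-\Lambda_\tau(x-1)\le0 .
$$

Thus $\alpha_\tau\le\beta_\tau^\to$. Remove the coordinate $x=0$ of $\beta_\tau$, at a cost of at most $\beta_\tau(0)$, and apply (13):

$$
f(\beta_\tau)-f(\beta_{\tau-1}^\to)\le\beta_\tau(0)+f(\alpha_\tau)-f(\alpha_{\tau-1}).
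$$

Sum over $\tau$ and use $f(\alpha_T)\le f(\beta_T^\to)$. The sum in (12) is then at most $\Lambda_T(0)$. ∎

### C. The lower bound

Lemma 3 is tight because the worst erasure profiles for the best interleaver form a regular array. The precise statement, proved in Appendix B, is the following.

**Lemma 4.** *Fix $E>0$ and an integer $T_0\ge1$. Let*

$$
\Sigma=\min_w\sum_{\tau=1}^{T_0}\big(R-\phi_\tau(w)\big)^+,
$$

*where the minimum is over probability vectors of length $T_0$. There is a regular array with $0\le T\le T_0$ rows such that $\sum_{x<\tau}D(\beta_\tau(x))\le E$ for every row, and*

$$
TR-\Lambda_T(0)\ge\Sigma-1 .
$$

Fix $\zeta>0$ and put $E=(1+\zeta)s/G(R)$. Suppose that, for arbitrarily large $s$, some scheme of rate at least $R$ has $P_e\le e^{-(1+\zeta)E}$. We derive a contradiction by estimates which do not depend on $N$ or $n$. Since $\zeta$ is arbitrary, this proves the lower bound.

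Take the array of Lemma 4 with $T_0=\lceil E^{3/2}\rceil$. Run the reader from its true state $Z_t$ up to time $t+\tau$, erasing the columns outside $S_\tau^t$. Consider the logarithm of the likelihood ratio of this erasure pattern with respect to the true law. Under the new law its mean is at most $E$, and its variance is

$$
\sum_{x<\tau}\beta_\tau(x)\big(1-\beta_\tau(x)\big)D'(\beta_\tau(x))^2\le c_0E .
$$

Here $c_0=\sup_\beta\beta(1-\beta)D'(\beta)^2/D(\beta)$. This is finite, since the ratio tends to $2$ at $\beta=C$ and to $0$ at the endpoints.

Separate the patterns whose likelihood ratio exceeds $e^{(1+\zeta/2)E}$ and apply Chebyshev's inequality to them. The bit error probability of the estimates of $M_{t+\tau}$, averaged over the file, is then at most

$$
\frac{4c_0}{\zeta^2E}+e^{(1+\zeta/2)E}P_e=O(1/E).
$$

By Fano's inequality, Lemma 3 applies with $\varepsilon=O(E^{-1}\ln E)$. Since $T_0\varepsilon=o(E)$, we conclude that

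$$
\Sigma\le s+o(s). \tag{14}
$$

Let $w$ attain $\Sigma$. The terms of $\Sigma$ are nonincreasing, so $\phi_{T_0}(w)\ge R':=R-\Sigma/T_0$. By (14), $R'\to R$. For the step density $\hat w(y)=Ew_{\lfloor Ey\rfloor}$, convexity of $D$ gives $\Phi_{\tau/E}(\hat w)=\phi_\tau(w)$. Using $\hat w$ in (9), we find

$$
E\,G(R')\le\Sigma+1\le s+o(s).
$$

By continuity of $G$, the left side is $(1+\zeta+o(1))s$. This contradiction completes the proof of Theorem 3. ∎

## VII. On good interleavers for probe storage

The two regimes lead to different designs.

When lost columns are rare, the uniform convolutional interleaver of Section III suffices. Formula (1) gives $s_b(R)\sim bR(2-R)/(2(1-R))$ for large $b$. By Theorem 2, a large array reaches the floor $\sigma^{d\gamma}$ with

$$
(1+o(1))\,\frac{R(2-R)}{2(1-R)}\;d\,N\coth\frac1{2L}\quad\text{bits of buffer}\qquad(d\to\infty),
$$

and no scheme does so with asymptotically fewer. For long correlations $\coth(1/2L)\approx2L$. The proportionality to $NL$, which [1] proposed for the block size, therefore holds for the memory of every scheme in this regime.

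Near capacity the interleaver should be tapered. For the memoryless block erasure channel put $V=C(1-C)$ and $R=C-\delta$. Appendix C shows that

$$
G(C-\delta)\sim\frac89\,\frac{CV}{\delta^2}\qquad(\delta\to0). \tag{15}
$$

This value is attained asymptotically by a triangular density $w$. A segment then occupies a share of the probes which grows linearly until the moment it is due.

For comparison, a Reed–Solomon block code with exponent $E$ spans about $E/D(R)$ columns. Its reader stores about $RE/D(R)\sim2CVE/\delta^2$ of them. A uniform convolutional interleaver halves this figure. The triangular interleaver reduces it to $4/9$ of its value, and Theorem 3 shows that no scheme can reduce it further.

## VIII. Conclusion

We have measured the cost of global jitter in bits of reader memory. For large arrays and independent jitter, the optimal floor exponent is a staircase whose thresholds are given by (1). For memoryless block erasures, the error exponent per column of buffer is $1/G(R)$ at all rates below capacity. In both cases it is optimal to protect each segment with its own Reed–Solomon code, so that only the interleaver remains to be designed.

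Three questions are left open. First, our converses assume a fixed delivery schedule, and do not cover a reader which stalls or reorders its output in response to the noise. Second, for correlated jitter the floor exponent is determined only up to an additive constant. Third, at a fixed noise strength the reader of channel (2) can also store soft information, and Theorem 3 does not give the error exponent in that case.

## Appendix A. The probability of several strong jitter events

Let $Y$ be a centred Gaussian vector with nonsingular covariance $\Gamma$, and let $\mathcal D$ be a set equal to the closure of its interior. The standard large deviation estimate [16] is

$$
\Pr(Y\in z\mathcal D)=\exp\Big[-\frac{z^2}2\Big(\min_{x\in\mathcal D}x^{\mathsf T}\Gamma^{-1}x+o(1)\Big)\Big],\qquad z\to\infty .
$$

The condition $p(J)\le\sigma^{1+o(1)}$ means $|J|/\sigma_J\ge z$, where $z^2/2=(\gamma+o(1))\ln(1/\sigma)$.

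For times $t_1<\dots<t_j$ put $\rho_i=\rho^{t_{i+1}-t_i}$ and $\kappa_i=(1-\rho_i)/(1+\rho_i)$. Then $\kappa\le\kappa_i\le1$, and $\kappa_i=\kappa$ for adjacent times. The quadratic form of the vector $(J_{t_i}/\sigma_J)$ is

$$
x_1^2+\sum_{i<j}\frac{(x_{i+1}-\rho_ix_i)^2}{1-\rho_i^2}
=\frac{x_1^2+x_j^2}2+\sum_{i<j}\Big[\kappa_i\frac{x_i^2+x_{i+1}^2}2+\frac{\rho_i(x_{i+1}-x_i)^2}{1-\rho_i^2}\Big].
$$

If all $|x_i|\ge1$, this is at least $1+(j-1)\kappa$. Taking $j=b+1$ and a union bound gives (4).

For (8), we may assume by symmetry that $J_{t-g}\ge0$. The conditional means of the later jitters are then nonnegative. Hence the probability that $J_i\ge z\sigma_J$ for all $i\in A$ is at least its value for $J_{t-g}=0$.

In that case the term $x_1^2$ on the left above is replaced by $x_1^2/(1-\rho^{2l})$, where $l\ge g+1$ is the distance from $t-g$ to $A$. At $x=(1,\dots,1)$ the form is thus at most

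$$
(1-\rho^{2g+2})^{-1}+\sum_i\kappa_i .
$$

All but at most one of the $b'-1$ gaps in $A$ have length one, so $\sum\kappa_i\le1+(b'-2)\kappa$. Only finitely many shapes of $A$ occur, and (8) follows.

## Appendix B. The derivation of Lemma 4

We use the minimax theorem [17]: a continuous convex–concave function on a product of compact convex sets has a saddle point.

Interpolate $\sum_{\tau\le T}(R-\phi_\tau(w))$ linearly in $T\in[0,T_0]$. The result is convex in $w$. It is concave in $T$, because $\phi_\tau$ is nondecreasing in $\tau$. Its maximum over $T$ is the sum which defines $\Sigma$. Take a saddle point and round $T$ down. This gives an integer $T$ with

$$
TR-\lambda\ge\Sigma-1,\qquad \lambda=\max_w\sum_{\tau=1}^T\phi_\tau(w),
$$

where $w$ ranges over probability vectors of length $T$. If $T=0$, the empty array proves the lemma. Assume $T\ge1$.

The number $\lambda$ is the value of a game with payoff $\sum_xw_x\Lambda_T(x)$. One player maximises over $w$. The other minimises over arrays whose rows have divergence at most $E$.

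Each $\phi_\tau$ is a symmetric nondecreasing function of $w_0,\dots,w_{\tau-1}$. We may therefore choose an optimal $w$ which is nonincreasing. Let its support be $\{0,\dots,B-1\}$, and take any optimal array. By the saddle property:

- each row $\beta_\tau$ attains $\phi_\tau(w)$;
- $\Lambda_T(x)\le\lambda$ for all $x$, with equality for $x<B$.

In particular $\Lambda_T(0)=\lambda$, and it remains to check regularity. If $BD(0)\le E$, then $\lambda=0$ and the array is zero, hence regular. Assume $BD(0)>E$.

If $\tau D(0)\le E$, then $\tau<B$ and $\phi_\tau(w)=0$, so $\beta_\tau=0$. For the other rows put

$$
\mu(y)=\frac C{C+(1-C)e^y},
$$

the unique minimiser of $y\beta+D(\beta)$. As $\theta$ increases from $0$ to $\infty$, the sum $\sum_{x<\tau}D(\mu(\theta w_x))$ increases from $0$ to $\min(\tau,B)D(0)>E$. Let $\theta_\tau$ be the point where it equals $E$. By strict convexity, the only row which attains $\phi_\tau(w)$ is

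$$
\beta_\tau(x)=\mu(\theta_\tau w_x),\qquad x<\tau .
$$

Adding a term to the sum cannot increase $\theta_\tau$. Since $\mu$ is decreasing and $w$ is nonincreasing, $\beta_\tau(x)$ is nondecreasing in both variables on $0\le x<\tau$. This gives the first condition in (10).

For $B\le x\le T$ we have $\Lambda_T(x)=C(T-x)\le\lambda$, while $\Lambda_T(x)=\lambda$ for $x<B$. So $\Lambda_T$ is nonincreasing. Now fix $x\ge1$ and consider $\Lambda_\tau(x)-\Lambda_\tau(x-1)$. For $\tau\le x$ it is nonpositive, since $\Lambda_\tau(x)=0$. For $\tau\ge x$ it is nondecreasing in $\tau$, and it is nonpositive at $\tau=T$. This gives the second condition in (10). ∎

## Appendix C. The derivation of (15)

Write $\bar w(y)=\int_0^yw$.

For the upper bound, take $w(x)=\frac2B(1-x/B)^+$, for which $\int w^2=4/(3B)$. Let

$$
\psi(z)=\ln\mathbb E\,e^{z(C-\xi_t)}=Vz^2/2+O(z^3).
$$

Then $\psi\ge0$ and $z(C-\beta)\le D(\beta)+\psi(z)$. Apply this with $z=\theta w(x)$ and $\theta=\sqrt{3B/(2V)}$, and integrate. Uniformly in $y$, as $B\to\infty$,

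$$
\Phi_y(w)\ge C\bar w(y)-(1+o(1))\sqrt{8V/(3B)} .
$$

Choose $B\sim8V/(3\delta^2)$ so that the subtracted term is at most $\delta$. Then

$$
G(C-\delta)\le C\int_0^\infty(1-\bar w)=\frac{CB}3\sim\frac{8CV}{9\delta^2}.
$$

For the lower bound, put $B=8V/(3\delta^2)$, and let $w$ be any density for which the integral in (9) is finite. Then $\Phi_y(w)\ge R$ for large $y$.

The profile $\beta(x)=C-\eta(1-x/B)^+$ has total divergence $(1+o(1))\eta^2B/(6V)$. It is therefore admissible for some $\eta\sim3\delta/2$ which does not depend on $w$. It follows that

$$
C-\delta\le C-\frac\eta B\int_0^B\bar w,\qquad\text{and so}\qquad\int_0^B(1-\bar w)\ge B\Big(1-\frac\delta\eta\Big)\sim\frac B3 .
$$

Finally, the constant profile $\beta=C$ gives $\Phi_y(w)\le C\bar w(y)$. Hence the integral in (9) is at least

$$
C\int_0^B(1-\bar w)-\delta B\ge(1-o(1))\,\frac{CB}3 .
$$

The two bounds agree, which proves (15). ∎
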